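\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assum}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{eg}[thm]{Example}

\newcommand{\dbE}{\mathbb{E}}
\newcommand{\dbF}{\mathbb{F}}
\newcommand{\dbL}{\mathbb{L}}
\newcommand{\dbP}{\mathbb{P}}
\newcommand{\dbR}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\sD}{\mathscr{D}}
\newcommand{\sU}{\mathscr{U}}
\newcommand{\sY}{\mathscr{Y}}
\newcommand{\sZ}{\mathscr{Z}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ol}{\overline}
\DeclareMathOperator*{\esssup}{esssup}

\title{\bf A Short Construction of Dynamic Utilities\\ for Controlled Linear BSDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

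\begin{abstract}
Karnam, Ma and Zhang proposed to make the control of a multidimensional backward SDE time consistent by letting the utility evolve in time. Their existence theorem says that, when the generator is linear up to a controlled source term and the utility is linear, some linear dynamic utility satisfies a comparison principle. We prove this theorem, in all dimensions and under the original hypotheses, by one application of It\^o's formula: the weights of the utility can be taken to solve the adjoint equation. We also give a short proof of their companion theorem, that a continuous dynamic utility satisfying the comparison principle is time consistent. This proof covers nonlinear Lipschitz generators with square integrable data, and removes the boundedness and uniform continuity assumed in the original. Finally, in the linear case with nonzero utility, we show that a linear dynamic utility satisfying the comparison principle is unique up to a positive random factor.
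\end{abstract}

\noindent{\bf Keywords.} Time inconsistency, dynamic utility, comparison principle, backward SDE, adjoint equation.

\medskip
\noindent{\it AMS Mathematics subject classification:} 49L20, 60H10, 93E20.

\section{Introduction}

The purpose of this paper is to simplify the proofs behind the \emph{dynamic utility approach}, which is the main contribution of Karnam, Ma \& Zhang \cite{KMZ}. The approach deals with time inconsistency, a phenomenon whose study goes back to Strotz \cite{Strotz}. All statement numbers and descriptions of proofs in \cite{KMZ} refer to its arXiv version of April 2016.

\medskip
\noindent{\bf I. Dynamic utilities.} Consider the problem
\begin{equation}\label{problem}
V_0:=\sup_{u\in\sU}\varphi(Y^u_0),\quad\text{where}\quad
Y^u_t=\xi+\int_t^Tf(s,Y^u_s,Z^u_s,u_s)\,ds-\int_t^TZ^u_s\,dB_s,
\end{equation}
and $Y^u$ takes values in $\dbR^{d'}$. Multidimensional BSDEs have no comparison theorem in general. As a result, a control that maximizes $\varphi(Y^u_0)$ need not maximize $\varphi(Y^u_t)$, even when $f$ and $\varphi$ are linear. The remedy of \cite{KMZ} is to maximize $\Phi(t,Y^u_t)$ instead, where the random field $\Phi$ starts from $\Phi(0,\cdot)=\varphi$ and is chosen so that the dynamic programming principle (DPP) holds. Related objects, called moving scalarizations, appear in Feinstein \& Rudloff \cite{FR} and Kov\'a\v{c}ov\'a \& Rudloff \cite{KR}. \.I\c{s}eri \& Zhang \cite{IZ} construct one from a classical solution of a set-valued HJB equation.

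The existence theorem \cite[Theorem 5.4]{KMZ} is our main concern. It states that, when $\varphi$ is linear and $f$ is linear in $(y,z)$ up to a controlled source term, some $\Phi(t,y)=A_t\cdot y$ satisfies a comparison principle. Its proof reduces to $d'=2$ by an induction taken from Keller \& Zhang \cite{KZ}. One coordinate of $A$ is then frozen, and the other solves a Riccati type SDE with cubic drift. Since this SDE may explode, the two coordinates exchange roles along a sequence of stopping times, and a second induction shows that these times reach $T$.

The companion result \cite[Theorem 5.3]{KMZ} passes from the comparison principle to the DPP. Its proof uses an auxiliary control problem, a duality for the zero set of its value function, and a measurable selection from that set. It requires the data to be bounded and uniformly continuous. We are not aware of other proofs of either theorem.

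\medskip
\noindent{\bf II. Our main observation.} The Riccati equation is the equation for the ratio of two coordinates of a \emph{linear} SDE, so its explosions only reflect a vanishing denominator. That linear SDE is the adjoint equation of the BSDE. It has a global solution $A$ in every dimension. In the linear case it does not involve the control, so no optimal control is needed to define it. If $\Delta Y$ is the difference of two solutions of the BSDE with the same control, then
\[
A\cdot\Delta Y\quad\text{is a martingale}.
\]
A martingale that ends nonnegative is nonnegative throughout, and this gives the comparison principle.

The adjoint process is classical. See Bismut \cite{Bismut}, its use for scalar linear BSDEs in El Karoui, Peng \& Quenez \cite{EPQ}, and the maximum principles for controlled BSDEs in Peng \cite{Peng} and Dokuchaev \& Zhou \cite{DZ}. Our contribution is to identify it as the dynamic utility sought in \cite{KMZ}.

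\medskip
\noindent{\bf III. Our results.} We assume only the standing hypotheses of \cite{KMZ}: a Lipschitz generator, square integrable data and a continuous $\varphi$. Theorem \ref{thm-linear} is the existence theorem for the linear case, with $A$ given explicitly. Theorem \ref{thm-comparison} is the companion theorem, without the boundedness and uniform continuity. For the latter we extract a random subsequence from a maximizing sequence, a device due to Kabanov \& Stricker \cite[Lemma 2]{KS}; see also Cheridito, Kupper \& Vogelpoth \cite[Theorem 3.8 and \S4]{CKV}. We include the short argument. The final verification of the DPP follows \cite{KMZ}.

No result of \cite{KMZ} is used. The other two approaches of that paper, by duality and by a master equation, are not treated here.

The paper proceeds as follows. In \S\ref{sect-prelim} we fix the setting and look at an example. In \S\ref{sect-comparison} we derive time consistency from the comparison principle. In \S\ref{sect-linear} we construct the dynamic utility in the linear case and discuss its uniqueness.

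\section{Preliminaries and an Example}\label{sect-prelim}

Let $B$ be a $d$-dimensional Brownian motion on $[0,T]$, defined on the canonical space $(\Omega,\cF,\dbP)$, and let $\dbF=(\cF_t)$ be its augmented filtration. We write $\dbE_t:=\dbE[\,\cdot\,|\cF_t]$, and $\dbL^2(\cF_t)$ for the square integrable, $\cF_t$-measurable, $\dbR^{d'}$-valued random variables. Relations between random variables hold almost surely.

The set $\sU$ of controls consists of the progressively measurable processes with values in a Polish space $U$. For $u,v\in\sU$, the control $u\otimes_tv$ equals $u$ on $[0,t)$ and $v$ on $[t,T]$. We fix $\xi\in\dbL^2(\cF_T)$. The following is \cite[Assumption 3.1]{KMZ}.

\begin{assum}\label{assum}
The map $f:[0,T]\times\Omega\times\dbR^{d'}\times\dbR^{d'\times d}\times U\to\dbR^{d'}$ is progressively measurable and Lipschitz in $(y,z)$, uniformly in the other variables, and
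\[
\dbE\Big[\Big(\int_0^T\sup_{u\in U}|f(t,0,0,u)|\,dt\Big)^2\Big]<\infty.
\]
The utility $\varphi:\dbR^{d'}\to\dbR$ is continuous.
\end{assum}

For $u\in\sU$ and $\eta\in\dbL^2(\cF_t)$, let $(\sY^u(t,\eta),\sZ^u(t,\eta))$ solve the BSDE in \eqref{problem} on $[0,t]$ with terminal value $\eta$. In particular $Y^u=\sY^u(T,\xi)$. Besides It\^o calculus, we need three textbook facts.

\smallskip
(F1) Under Assumption \ref{assum}, the BSDE has a unique square integrable solution on any subinterval of $[0,T]$, for any square integrable terminal value. Moreover, with $C$ independent of $u,t,\eta,\tilde\eta$,
\begin{align*}
\dbE\Big[\sup_{s\le t}|\sY^u_s(t,\eta)|^2\Big]&\le C\big(1+\dbE[|\eta|^2]\big),\\
\dbE\Big[\sup_{s\le t}|\sY^u_s(t,\tilde\eta)-\sY^u_s(t,\eta)|^2\Big]&\le C\,\dbE[|\tilde\eta-\eta|^2].
\end{align*}
See \cite{PP} and \cite[Chapter 4]{Zhang}. Uniqueness gives the flow property
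\begin{equation}\label{flow}
\sY^u_s(t,Y^v_t)=Y^{u\otimes_tv}_s,\qquad s\le t,\quad u,v\in\sU.
\end{equation}

(F2) A linear SDE with bounded progressively measurable coefficients and constant initial value has a unique continuous solution $A$, and $\dbE[\sup_{t\le T}|A_t|^2]<\infty$. See \cite[Chapter 3]{Zhang}.

\smallskip
(F3) The essential supremum of a family of random variables is the supremum of a countable subfamily. See \cite[Appendix A.5]{FS}.

\smallskip
We next recall Definitions 3.5 and 5.2 of \cite{KMZ}.

\begin{defn}\label{defn}
Let $\Phi:[0,T]\times\Omega\times\dbR^{d'}\to\dbR$ be progressively measurable, and set
\[
G_{t_1,t_2}(\eta):=\esssup_{u\in\sU}\Phi\big(t_1,\sY^u_{t_1}(t_2,\eta)\big),
\qquad 0\le t_1<t_2\le T,\quad \eta\in\dbL^2(\cF_{t_2}).
\]

(i) $\Phi$ is a \emph{time consistent dynamic utility} if $\Phi(0,\cdot)=\varphi$ and there are $\ol Y_t\in\dbL^2(\cF_t)$, $t\in[0,T]$, with $\ol Y_T=\xi$, such that
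\begin{equation}\label{DPP}
\Phi(t_1,\ol Y_{t_1})=G_{t_1,t_2}(\ol Y_{t_2})\qquad\text{for all }t_1<t_2.
\end{equation}

(ii) $\Phi$ satisfies the \emph{comparison principle} if, for all $t_1<t_2$ and $\eta,\tilde\eta\in\dbL^2(\cF_{t_2})$,
\begin{equation}\label{CP}
\Phi(t_2,\eta)\le\Phi(t_2,\tilde\eta)\ \text{a.s.}
\quad\Longrightarrow\quad
G_{t_1,t_2}(\eta)\le G_{t_1,t_2}(\tilde\eta)\ \text{a.s.}
\end{equation}
\end{defn}

As in \cite{KMZ}, no measurability of $t\mapsto\ol Y_t$ is required, and $\ol Y$ need not be generated by a control.

\begin{eg}\label{eg}
The following data are those of \cite[\S2.5]{KMZ}: $T>1$, $U=[0,1]$, $\xi=0$, $f=(u-y_2,\,u)$ and $\varphi(y)=y_1$. Then
\[
Y^{1,u}_t=\dbE_t\int_t^T(1+t-s)u_s\,ds,\qquad Y^{2,u}_t=\dbE_t\int_t^Tu_s\,ds.
\]
To maximize $\varphi(Y^u_t)$ one switches $u$ from $1$ to $0$ at time $(1+t)\wedge T$, so the plan changes with $t$. With $A_t:=(1,-t)$, however,
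\[
A_t\cdot Y^u_t=\dbE_t\int_t^T(1-s)u_s\,ds,
\]
and the single control $\ind_{[0,1]}$ is optimal at all times. This $A$ solves the adjoint equation \eqref{adjoint} below. \qed
\end{eg}

\section{Time Consistency from the Comparison Principle}\label{sect-comparison}

In this section $f$ and $\varphi$ may be nonlinear. The next result is \cite[Theorem 5.3]{KMZ} with Assumption 4.4 of that paper removed.

\begin{thm}\label{thm-comparison}
Let Assumption \ref{assum} hold. Suppose that $\Phi$ is progressively measurable and continuous in $y$, that $\Phi(0,\cdot)=\varphi$, and that $\Phi$ satisfies the comparison principle. Then $\Phi$ is a time consistent dynamic utility.
\end{thm}

\begin{proof}
Set $\sD_t:=\{Y^u_t:u\in\sU\}$ and $\tilde V_t:=\esssup_{\zeta\in\sD_t}\Phi(t,\zeta)$. By (F1), $\sD_t$ is bounded in $\dbL^2(\cF_t)$.

\smallskip
\emph{Step 1.} We claim that, if $\zeta_n=Y^{u^n}_t\in\sD_t$ for $n\ge1$ and $N$ is an $\cF_t$-measurable positive integer, then $\zeta_N\in\sD_t$. Indeed, $u:=u^1\otimes_tu^N$ is a control. For $E:=\{N=n\}$, both $\ind_E(Y^u,Z^u)$ and $\ind_E(Y^{u^n},Z^{u^n})$ solve the BSDE on $[t,T]$ with terminal value $\ind_E\xi$ and generator $\ind_Ef(s,y,z,u^n_s)$. By uniqueness $Y^u_t=\zeta_n$ on $E$, so $Y^u_t=\zeta_N$.

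\smallskip
\emph{Step 2.} We find $\ol Y_t$ in the $\dbL^2$-closure of $\sD_t$ such that $\Phi(t,\ol Y_t)=\tilde V_t$. By (F3) there are $\zeta_n\in\sD_t$ with $\sup_n\Phi(t,\zeta_n)=\tilde V_t$. Listing each term infinitely often, we may assume that $\limsup_n\Phi(t,\zeta_n)=\tilde V_t$. By Step 1, $\max_{n\le m}|\zeta_n|$ is the Euclidean norm of an element of $\sD_t$. Hence $R:=\sup_n|\zeta_n|$ is square integrable, by monotone convergence.

Given an a.s.\ bounded sequence $(X_n)$ of real $\cF_t$-measurable random variables, replace $(\zeta_k)$ by $(\zeta_{N_k})$, where
\[
N_k:=\min\Big\{n\ge k:\ \big|X_n-\limsup_mX_m\big|\le\frac1k\Big\}.
\]
The new sequence lies in $\sD_t$ by Step 1, and is still bounded by $R$. We have $X_{N_k}\to\limsup_mX_m$, and limits that already existed are preserved because $N_k\ge k$. Perform this replacement first with $X_n=\Phi(t,\zeta_n)$, which is a.s.\ bounded by the continuity of $\Phi(t,\cdot)$. Then perform it with $X_n$ equal to each of the $d'$ coordinates of the current $\zeta_n$ in turn. The final sequence converges a.s.\ to some $\ol Y_t$, and $\Phi(t,\zeta_n)\to\tilde V_t$. Thus $\Phi(t,\ol Y_t)=\tilde V_t$, and $\zeta_n\to\ol Y_t$ in $\dbL^2$ by dominated convergence. Since $\sD_T=\{\xi\}$, we have $\ol Y_T=\xi$.

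\smallskip
\emph{Step 3.} We check \eqref{DPP}. For any $v\in\sU$ we have $\Phi(t_2,Y^v_{t_2})\le\Phi(t_2,\ol Y_{t_2})$. By \eqref{flow} and \eqref{CP},
\[
\Phi(t_1,Y^v_{t_1})\le G_{t_1,t_2}(Y^v_{t_2})\le G_{t_1,t_2}(\ol Y_{t_2}).
\]
Hence $\tilde V_{t_1}\le G_{t_1,t_2}(\ol Y_{t_2})$. Conversely, take $v^n\in\sU$ with $Y^{v^n}_{t_2}\to\ol Y_{t_2}$ in $\dbL^2$, and fix $u\in\sU$. By \eqref{flow} and (F1),
\[
Y^{u\otimes_{t_2}v^n}_{t_1}=\sY^u_{t_1}(t_2,Y^{v^n}_{t_2})\longrightarrow\sY^u_{t_1}(t_2,\ol Y_{t_2})
\]
in $\dbL^2$, and so a.s.\ along a subsequence. By continuity, $\Phi(t_1,\sY^u_{t_1}(t_2,\ol Y_{t_2}))\le\tilde V_{t_1}$. Therefore $G_{t_1,t_2}(\ol Y_{t_2})=\tilde V_{t_1}=\Phi(t_1,\ol Y_{t_1})$.
\end{proof}

\section{The Linear Case}\label{sect-linear}

We now take the coefficients of \cite[Theorem 5.4]{KMZ}. With $z_j\in\dbR^d$ denoting the $j$-th row of $z$, and $a\in\dbR^{d'}$,
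\begin{equation}\label{linear}
f_i(t,y,z,u)=\sum_{j=1}^{d'}\big[\alpha^{ij}_ty_j+\beta^{ij}_t\cdot z_j\big]+c_i(t,u),\quad 1\le i\le d';
\qquad\varphi(y)=a\cdot y.
\end{equation}
Here $\alpha$, $\beta$ and $c$ may be random. Assumption \ref{assum} makes $\alpha$ and $\beta$ bounded and progressively measurable. By (F2), the \emph{adjoint equation}
\begin{equation}\label{adjoint}
dA^j_t=\sum_{i=1}^{d'}A^i_t\big[\alpha^{ij}_t\,dt+\beta^{ij}_t\cdot dB_t\big],\quad 1\le j\le d';\qquad A_0=a,
\end{equation}
has a unique solution on $[0,T]$.

\subsection{Existence}

The following is our main result.

\begin{thm}\label{thm-linear}
Let Assumption \ref{assum} and \eqref{linear} hold, with $d$ and $d'$ arbitrary, and let $A$ solve \eqref{adjoint}. Then $\Phi(t,y):=A_t\cdot y$ satisfies $\Phi(0,\cdot)=\varphi$ and the comparison principle. Consequently, $\Phi$ is a time consistent dynamic utility.
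\end{thm}

\begin{proof}
Fix $t_1<t_2$, $\eta,\tilde\eta\in\dbL^2(\cF_{t_2})$ and $u\in\sU$. Set $\Delta Y:=\sY^u(t_2,\tilde\eta)-\sY^u(t_2,\eta)$, and define $\Delta Z$ likewise. The term $c$ cancels, so
\[
d\Delta Y^i_s=-\sum_j\big[\alpha^{ij}_s\Delta Y^j_s+\beta^{ij}_s\cdot\Delta Z^j_s\big]ds+\Delta Z^i_s\cdot dB_s.
\]
By It\^o's product rule, the drift of $A\cdot\Delta Y$ is
\[
-\sum_{i,j}A^i\big[\alpha^{ij}\Delta Y^j+\beta^{ij}\cdot\Delta Z^j\big]
+\sum_{i,j}A^i\alpha^{ij}\Delta Y^j+\sum_{i,j}A^i\beta^{ij}\cdot\Delta Z^j=0,
\]
where the three sums come from $A\cdot d\Delta Y$, from $\Delta Y\cdot dA$ and from the covariation. Thus $A\cdot\Delta Y$ is a local martingale on $[0,t_2]$. It is dominated by $\sup_s|A_s|\,\sup_s|\Delta Y_s|$, which is integrable by (F1), (F2) and the Cauchy--Schwarz inequality. So it is a martingale, and
\begin{equation}\label{key}
\Phi\big(t_1,\sY^u_{t_1}(t_2,\tilde\eta)\big)-\Phi\big(t_1,\sY^u_{t_1}(t_2,\eta)\big)
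=\dbE_{t_1}\big[\Phi(t_2,\tilde\eta)-\Phi(t_2,\eta)\big].
\end{equation}
If $\Phi(t_2,\eta)\le\Phi(t_2,\tilde\eta)$, the right side is nonnegative. Taking the essential supremum over $u$ gives \eqref{CP}. Finally $\Phi(0,\cdot)=\varphi$ since $A_0=a$, and the last assertion follows from Theorem \ref{thm-comparison}.
\end{proof}

\begin{rem}
(i) Let $d=1$ and $d'=2$. While $A^2\ne0$, It\^o's formula shows that $x:=A^1/A^2$ satisfies
\begin{align*}
dx&=\big[\alpha^{11}x+\alpha^{21}-x(\alpha^{12}x+\alpha^{22})-(\beta^{12}x+\beta^{22})\sigma\big]dt+\sigma\,dB,\\
\sigma&:=\beta^{11}x+\beta^{21}-x(\beta^{12}x+\beta^{22}).
\end{align*}
This is the Riccati type equation of \cite[\S5.3]{KMZ}. The stopping times used there switch between the ratios $A^1/A^2$ and $A^2/A^1$. Working with $A$ itself makes them unnecessary.

(ii) To conclude time consistency from \cite[Theorems 5.3 and 5.4]{KMZ}, one needs $\xi$ and $f(\cdot,0,0,\cdot)$ to be bounded, $\xi$ to be uniformly continuous, and $f$ to be uniformly continuous in $(t,\omega)$, uniformly in $(y,z,u)$. Theorem \ref{thm-linear} needs none of these conditions. \qed
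\end{rem}

\subsection{Uniqueness}

This subsection is not needed for the proofs above. It shows that every linear solution of the problem, including that of \cite{KMZ}, is a rescaling of the adjoint process.

\begin{prop}
Let Assumption \ref{assum} and \eqref{linear} hold, with $a\ne0$. Let $\tilde A$ be a progressively measurable $\dbR^{d'}$-valued process with $\tilde A_0=a$. Then $\tilde\Phi(t,y):=\tilde A_t\cdot y$ satisfies the comparison principle if and only if, for each $t$, $\tilde A_t=\lambda_tA_t$ for some $\cF_t$-measurable $\lambda_t>0$.
\end{prop}

\begin{proof}
Positive factors preserve inequalities, so sufficiency follows from \eqref{key}.

For necessity, note first that $d|A|^2=|A|^2(p\,dt+q\cdot dB)$ for some bounded progressively measurable $p$ and $q$. Hence $|A|^2$ is $|a|^2$ times a stochastic exponential, and $A$ never vanishes. Fix $t>0$ and set
\[
\zeta:=\frac{\tilde A_t}{|\tilde A_t|}-\frac{A_t}{|A_t|},\qquad\text{with }\frac00:=0.
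\]
By the Cauchy--Schwarz inequality, $\tilde A_t\cdot\zeta\ge0\ge A_t\cdot\zeta$. The comparison principle for $\tilde\Phi$ on $[0,t]$, followed by \eqref{key}, gives
\[
\sup_u\,a\cdot\sY^u_0(t,0)\le\sup_u\,a\cdot\sY^u_0(t,\zeta)=\sup_u\,a\cdot\sY^u_0(t,0)+\dbE[A_t\cdot\zeta].
\]
The suprema are finite by (F1), so $\dbE[A_t\cdot\zeta]\ge0$, and hence $A_t\cdot\zeta=0$. This says that $A_t\cdot\tilde A_t/|\tilde A_t|=|A_t|>0$. By the equality case of Cauchy--Schwarz, $\tilde A_t$ is a positive multiple of $A_t$.
\end{proof}

\begin{rem}
The linearity of $\varphi$ cannot simply be dropped from the existence statement. Take $d'=1$, $f\equiv0$ and $\varphi(y)=y^2$, so that $G_{0,T}(\eta)=(\dbE[\eta])^2$ for every $\Phi$ with $\Phi(0,\cdot)=\varphi$. For one choice of $e\in\{-1,1\}$, the event $\{\Phi(T,-e)\le\Phi(T,e)\}$ has probability at least $\frac12$. As $\dbP$ is atomless, it contains an event $E$ of probability exactly $\frac12$. Put $\eta:=-e$ and $\tilde\eta:=e\ind_E-e\ind_{E^c}$. Then $\Phi(T,\eta)\le\Phi(T,\tilde\eta)$, while $G_{0,T}(\eta)=1>0=G_{0,T}(\tilde\eta)$. So no such $\Phi$ satisfies \eqref{CP}. This does not exclude time consistent dynamic utilities, for which \eqref{CP} is only a sufficient condition. \qed
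\end{rem}

\end{document}
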